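\documentclass[reprint,aps,twocolumn,nofootinbib,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{propos}[thm]{Proposition}
\newtheorem*{lemma}{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\avg}[1]{\langle #1\rangle_{\mathbb{V}}}
\newcommand{\dk}{\partial_{\theta_k}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

\title{One sum rule yields the barren plateau for learning scramblers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Scrambling unitaries are hard to learn variationally. Holmes \emph{et al.}\ made this precise with an exact formula for the variance of the cost gradient, valid for any ansatz when the target is drawn from a unitary 2-design. In this Letter, we give a simpler proof of their theorem. Up to a fixed factor, the gradient is the real part of one off-diagonal entry of the scrambled observable. A weighted sum of the squares of such quantities is the same for every target, and all the squares have the same average. The variance is then obtained by adding up the weights. The proof uses no Haar integration formula, no representation theory and no cancellation of cross terms. It also extends, by convexity, to entangled training data and dissipative ans\"atze.
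\end{abstract}

\maketitle

\paragraph*{Introduction.}

A \textit{scrambler} is a quantum evolution that hides initially local information in correlations among many particles. Such evolutions arise in the study of black holes and quantum chaos, where they are commonly modelled by unitary 2-designs~\cite{HaydenPreskill,RobertsYoshida}.

One may try to learn a scrambler by tuning a parameterized circuit until a cost function is minimized. The obstacle is the \textit{barren plateau}, a cost landscape whose gradients are exponentially small in the number of qubits~\cite{McClean,Review}. Holmes, Arrasmith, Yan, Coles, Albrecht and Sornborger~\cite{Holmes} showed that the randomness of the target is enough to produce one, whatever circuit is used. Their main theorem is an exact formula for the variance of the gradient.

However, the known routes to this formula compute more than it requires. The original proof quotes the Weingarten formula for products of four entries of a Haar unitary~\cite{CollinsSniady,Puchala}. One can instead show that the two-copy commutant is spanned by the identity and the swap~\cite{Mele}, an approach that remains in use~\cite{Koutahi}. One can also use the representation theory of the adjoint action~\cite{Fontana,Ragone,Alcantara}, or twirl and mix Pauli strings~\cite{Dankert,Cleve}. Each method determines the full covariance of a randomly rotated operator, which is then contracted with the derivative of the state.

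In this Letter we prove the theorem without that covariance. The derivative of a pure state involves only two orthonormal vectors. We write the constant in the theorem as a sum of squares in which every term, like the gradient, comes from an orthonormal pair. Averaging this identity gives one linear equation in one unknown.

The ingredients have clear precedents. Evaluating Haar averages from invariance and a normalization condition is the method of Aubert and Lam~\cite{AubertLam}, who apply it to the entries of the unitary itself. The distributional relation between off-diagonal entries and differences of diagonal entries in an invariant ensemble appears in the work of Foini and Kurchan on eigenstate thermalization~\cite{FoiniKurchan}. The sum of squares rests on Lagrange's identity. Our contribution is to combine these facts so that no other moment is needed. The results themselves are those of Ref.~\cite{Holmes}, and we keep their numbering.

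\bigskip

\paragraph*{Preliminaries.}

Let $d=2^n$ with $n\geq1$. An ensemble $\mathbb{V}$ of unitaries on $\mathbb{C}^d$ is a \textit{2-design} if, for every operator $X$ on two copies of the system,
\begin{equation}\label{eq:design}
\avg{V^{\otimes2}XV^{\dag\otimes2}}=\int_{\rm Haar}dV\,V^{\otimes2}XV^{\dag\otimes2}\,.
\end{equation}
The only property of the Haar probability measure that we use is its invariance: for a fixed unitary $T$, the matrices $TV$ and $V$ have the same distribution.

An \textit{ansatz} is any differentiable family of unitaries $U(\vec\theta)$ that does not depend on the target $V$. Given a state $\ket\psi$ and a Hermitian operator $H$, the cost is
\begin{equation}\label{eq:cost}
C(\vec\theta,V)=\bra\chi VHV^\dag\ket\chi\,,\qquad \ket\chi=U(\vec\theta)\ket\psi\,.
\end{equation}
All ensemble averages are taken over $V$ at an arbitrary fixed $\vec\theta$. We write $\Var_{\mathbb V}$ for the ensemble variance, and $\Var_\chi[J]=\bra\chi J^2\ket\chi-\bra\chi J\ket\chi^2$ for the quantum variance of an observable $J$.

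\bigskip

\paragraph*{Main results.}

We prove the following three statements in Appendices~\ref{ap:prelim} and~\ref{ap:proofs}. The first says that the gradient has no preferred direction.

\begin{propos}\label{prop:mean}
If $\mathbb V$ is a 2-design, then for every ansatz and every parameter $\theta_k$,
\begin{equation}
\avg{\dk C}=0\,.
\end{equation}
\end{propos}

Chebyshev's inequality then gives $P(|\dk C|\geq x)\leq\Var_{\mathbb V}[\dk C]/x^2$ for $x>0$. The main theorem evaluates this variance.

\begin{thm}\label{thm:var}
If $\mathbb V$ is a 2-design, then for every ansatz and every parameter $\theta_k$,
\begin{equation}\label{eq:var}
\Var_{\mathbb V}[\dk C]=\kappa(H)\,\Var_\chi[-iU\dk U^\dag]\,,
\end{equation}
where
\begin{equation}\label{eq:kappa}
\kappa(H)=\frac{2\Tr[H^2]}{d^2-1}-\frac{2(\Tr[H])^2}{d(d^2-1)}\,.
\end{equation}
\end{thm}

The two factors in Eq.~\eqref{eq:var} have separate origins. The quantum variance is the squared length of the part of $\dk\ket\chi$ orthogonal to $\ket\chi$. The constant $\kappa(H)$ comes from the sum rule, Eq.~\eqref{eq:sumrule}, whose total weight is $d^2-1$. For layered circuits the barren plateau follows at once.

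\begin{corol}\label{cor:scaling}
Let $\mathbb V$ be a 2-design and let
\begin{equation}\label{eq:layered}
U(\vec\theta)=\prod_{l=1}^N e^{-i\theta_lG_l}W_l\,,
\end{equation}
with fixed unitaries $W_l$ and Hermitian generators $G_l$. If $\Tr[H^2]\in\mathcal O(2^n)$ and $\|G_k^2\|_\infty\in\mathcal O(1)$, then
\begin{equation}
\Var_{\mathbb V}[\dk C]\in\mathcal O(2^{-n})\,.
\end{equation}
\end{corol}

Appendix~\ref{ap:gen} obtains the same scaling for the generalized cost of Ref.~\cite{Holmes}, which allows several training states, a reference system and a dissipative ansatz.

\bigskip

\paragraph*{Discussion.}

Theorem~\ref{thm:var} follows quickly from a quoted Haar second moment, but that formula contains the whole difficulty. Proofs should therefore be compared starting from the invariance of the measure. The commutant route must classify the invariant operators on two copies and then solve for two coefficients (Example~14 and Corollary~13 of Ref.~\cite{Mele}). The adjoint route needs Schur's lemma and the irreducibility of the action on traceless matrices.

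The shortest self-contained alternative we know adapts the Pauli argument of Refs.~\cite{Dankert,Cleve}. It has four steps.
\begin{enumerate}
\item Show that the non-identity Pauli coefficients of $VHV^\dag$ are identically distributed.
\item Sum their squares to find their common variance.
\item Show that they are uncorrelated, by finding for any two distinct Pauli strings a string that commutes with exactly one of them.
\item Expand $\dk(\ket\chi\bra\chi)$ in Pauli strings, resum, and evaluate its Hilbert--Schmidt norm.
\end{enumerate}
Our proof performs the first two steps on matrix entries, so it needs no operator basis. The third step disappears. The fourth is replaced by Pythagoras' theorem, because the gradient is already a multiple of one of the identically distributed variables.

The saving is larger for the generalized cost. There Ref.~\cite{Holmes} derives a further Haar integral with partial traces and subsystem swaps, and then bounds the covariances between pairs of training terms. We need only the convexity of the square. The numerical study and the discussion of approximate designs in Ref.~\cite{Holmes} are separate from the main theorem, and we do not revisit them.

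\clearpage
\appendix
\onecolumngrid

\begin{center}
\large{Supplementary Material for\\ ``One sum rule yields the barren plateau for learning scramblers''}
\end{center}

\section{Preliminaries}\label{ap:prelim}

The proofs rest on two facts, one about the target and one about the ansatz.

\medskip

\noindent\textbf{The sum rule.} Put $A=VHV^\dag$. For fixed orthonormal vectors $a,b\in\mathbb C^d$, define
\begin{equation}
Q(a,b)=2\re\bra aA\ket b\,.
\end{equation}

\begin{lemma}
If $\mathbb V$ is a 2-design, then every $Q(a,b)$ has mean $0$ and mean square $\kappa(H)$.
\end{lemma}

\begin{proof}
The quantities $Q$ and $Q^2$ are linear in $A\otimes\I$ and $A\otimes A$ respectively, so by Eq.~\eqref{eq:design} we may take $V$ to be Haar distributed. Any orthonormal pair is carried to any other by a fixed unitary. By invariance, all the $Q(a,b)$ therefore have the same distribution. Its mean is zero because $Q(a,-b)=-Q(a,b)$. Call its mean square $m$.

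Let $A_{rs}$ be the entries of $A$ in an orthonormal basis $e_1,\dots,e_d$. For $r<s$ we have
\begin{equation}\label{eq:three}
2\re A_{rs}=Q(e_r,e_s)\,,\qquad
2\im A_{rs}=Q(e_r,-ie_s)\,,\qquad
A_{rr}-A_{ss}=Q\Big(\frac{e_r+e_s}{\sqrt2},\frac{e_r-e_s}{\sqrt2}\Big)\,,
\end{equation}
so each of these has mean square $m$. Since $A$ is Hermitian and has the same spectrum as $H$,
\begin{equation}
2\sum_{r<s}|A_{rs}|^2=\Tr[H^2]-\sum_rA_{rr}^2\,,\qquad
\sum_{r<s}(A_{rr}-A_{ss})^2=d\sum_rA_{rr}^2-(\Tr[H])^2\,.
\end{equation}
Eliminating $\sum_rA_{rr}^2$ gives, for every $V$, the sum rule
\begin{equation}\label{eq:sumrule}
\sum_{r<s}\Big[(2\re A_{rs})^2+(2\im A_{rs})^2+\frac2d\,(A_{rr}-A_{ss})^2\Big]=2\Tr[H^2]-\frac2d\,(\Tr[H])^2\,.
\end{equation}
The left side has average $\binom d2\big(2+\frac2d\big)m=(d^2-1)m$. Hence $m=\kappa(H)$.
\end{proof}

\medskip

\noindent\textbf{The gradient as a matrix entry.} Let $J=-iU\dk U^\dag$. Differentiating $UU^\dag=\I$ shows that $J=i(\dk U)U^\dag=J^\dag$, so $\dk\ket\chi=-iJ\ket\chi$. Split this vector into its components parallel and orthogonal to $\ket\chi$:
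\begin{equation}
\dk\ket\chi=-i\bra\chi J\ket\chi\,\ket\chi+\sigma\ket\eta\,.
\end{equation}
Here $\sigma\geq0$ and $\ket\eta$ is a unit vector orthogonal to $\ket\chi$, chosen arbitrarily if $\sigma=0$. By Pythagoras' theorem, $\sigma^2=\Var_\chi[J]$. For any Hermitian $M$ independent of $\vec\theta$, the parallel component contributes a purely imaginary term to $\bra\chi M\,\dk\ket\chi$. Therefore
\begin{equation}\label{eq:entry}
\dk\big(\bra\chi M\ket\chi\big)=2\re\bra\chi M\,\dk\ket\chi=2\sigma\re\bra\chi M\ket\eta\,.
\end{equation}

\section{Proofs of the main results}\label{ap:proofs}

\subsection{Proof of Proposition~\ref{prop:mean} and Theorem~\ref{thm:var}}

\begin{proof}
Equation~\eqref{eq:entry} with $M=A$ reads $\dk C=\sigma\,Q(\chi,\eta)$, where $\sigma$, $\chi$ and $\eta$ do not depend on $V$. By the Lemma, $\dk C$ has mean $0$ and variance $\kappa(H)\,\sigma^2=\kappa(H)\Var_\chi[J]$.
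\end{proof}

\subsection{Proof of Corollary~\ref{cor:scaling}}

\begin{proof}
Write $U=U_Le^{-i\theta_kG_k}U_R$, with $U_L$ and $U_R$ independent of $\theta_k$. Then $J=U_LG_kU_L^\dag$, so
\begin{equation}\label{eq:speed}
\sigma^2\leq\bra\chi J^2\ket\chi\leq\|G_k^2\|_\infty\,.
\end{equation}
Theorem~\ref{thm:var} now gives $\Var_{\mathbb V}[\dk C]\leq2\Tr[H^2]\,\|G_k^2\|_\infty/(4^n-1)\in\mathcal O(2^{-n})$.
\end{proof}

\section{Extension to the generalized cost $C_{\rm gen}$}\label{ap:gen}

We take the generalized cost in the dilated form used for the proofs in Ref.~\cite{Holmes}, in which the ansatz acts before $V^\dag$. There are three finite-dimensional registers: the $n$-qubit system $S$, an ancilla $D$ that models dissipation, and a reference $R$. The target acts on $S$, the ansatz on $SD$, and the observables $H_i$ on $SR$. Given training states $\ket{\Psi_i}$ on $SDR$ with probabilities $p_i$, and omitting identity factors,
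\begin{equation}
C_{\rm gen}(\vec\theta,V)=\sum_ip_i\bra{\chi_i}VH_iV^\dag\ket{\chi_i}\,,\qquad\ket{\chi_i}=U(\vec\theta)\ket{\Psi_i}\,.
\end{equation}
Write $H_i=\sum_jq_{ij}H^S_{ij}\otimes H^R_{ij}$, with Hermitian factors, $q_{ij}\geq0$ and $\sum_jq_{ij}=1$. Every Hermitian operator has such a decomposition. (Nonnegativity of the weights is implicit in Ref.~\cite{Holmes}, whose proof uses it.)

\begin{propos}\label{prop:genmean}
If $\mathbb V$ is a 2-design, then $\avg{\dk C_{\rm gen}}=0$ for every ansatz and every parameter $\theta_k$.
\end{propos}

\begin{thm}\label{thm:genvar}
If $\mathbb V$ is a 2-design and $U(\vec\theta)$ has the form~\eqref{eq:layered}, then
\begin{equation}\label{eq:genvar}
\Var_{\mathbb V}[\dk C_{\rm gen}]\leq\|G_k^2\|_\infty\sum_{i,j}p_i\,q_{ij}\,\|H^R_{ij}\|_\infty^2\,\kappa(H^S_{ij})\,.
\end{equation}
In particular, suppose that $\Tr[(H^S_{ij})^2]\in\mathcal O(2^n)$ and $\|H^R_{ij}\|_\infty\in\mathcal O(1)$ uniformly in $i,j$, and that $\|G_k^2\|_\infty\in\mathcal O(1)$. Then $\Var_{\mathbb V}[\dk C_{\rm gen}]\in\mathcal O(2^{-n})$.
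\end{thm}

\subsection{Proof of Proposition~\ref{prop:genmean} and Theorem~\ref{thm:genvar}}

\begin{proof}
Fix one pair $(i,j)$ and drop these indices. By linearity there is a Hermitian operator $X$ on $S$, independent of $V$, such that
\begin{equation}
\dk\big(\bra\chi M\otimes\I_D\otimes H^R\ket\chi\big)=\Tr[MX]
\end{equation}
for every Hermitian $M$ on $S$. The corresponding term of the gradient is $\Tr[AX]$, where $A=VH^SV^\dag$.

The ansatz does not act on $R$, so the choice $M=\I$ gives $\Tr[X]=0$. Equation~\eqref{eq:entry}, applied on $SDR$, gives $|\Tr[MX]|\leq2\sigma\|M\|_\infty\|H^R\|_\infty$. The choice $M=\operatorname{sign}(X)$ then shows that $t=\frac12\Tr|X|$ satisfies $t\leq\sigma\|H^R\|_\infty$.

If $X=0$, the term vanishes. Otherwise, work in an orthonormal eigenbasis of $X$. Since $X$ is traceless, its positive eigenvalues can be written $t\mu_r$ and its negative eigenvalues $-t\nu_s$, where $\mu$ and $\nu$ are probability distributions on disjoint sets of indices. Thus
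\begin{equation}
\Tr[AX]=t\sum_{r,s}\mu_r\nu_s\,(A_{rr}-A_{ss})\,.
\end{equation}
By Eq.~\eqref{eq:three} and the Lemma, each difference has mean $0$ and mean square $\kappa(H^S)$. Hence $\Tr[AX]$ has mean $0$, and convexity of the square gives
\begin{equation}
\avg{(\Tr[AX])^2}\leq t^2\kappa(H^S)\leq\sigma^2\|H^R\|_\infty^2\,\kappa(H^S)\,.
\end{equation}

Finally, $\dk C_{\rm gen}$ is the convex combination of these terms with weights $p_iq_{ij}$, so its mean is $0$. A second use of convexity, together with Eq.~\eqref{eq:speed}, gives Eq.~\eqref{eq:genvar}. The scaling follows from $\kappa(H^S)\leq2\Tr[(H^S)^2]/(4^n-1)$.
\end{proof}

\end{document}
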